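# Learning from Multiple Sources without a Disparity Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a classifier can be learned from many sources of data when it is not known which sources resemble the target. There are $K$ sources with $n$ labeled examples each. They share an input distribution, and an unknown fraction $\alpha\le 1/4$ of them label nearly as the target does. For every class of VC dimension $d\ge2$, we find the minimax error as a function of all the parameters, up to logarithmic factors. With one example per source, the sources are useless in the worst case. With two, about $d/(\alpha\varepsilon)^2$ sources reduce the number of target labels needed for error $\varepsilon$ from $d/\varepsilon$ to about $1/(\alpha\varepsilon)$. With $n\ge2$ examples per source and enough sources, the VC dimension is replaced, up to universal constants, by $\min\{d,S\alpha^{-1/S}\}$, where $S=\min\{\lfloor n/2\rfloor,\lceil\log_2(1/\alpha)\rceil\}$. No cluster, low-rank or shared-representation structure is assumed. We also give a bound for general Lipschitz losses in which the target's sample size is independent of the dimension.

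**Keywords:** multi-task learning, minimax rates, adaptation, limited independence

## 1. Introduction

We study learning from many sources of data when nobody says which of them are relevant. Suppose that a service wants a personal classifier for one customer, who is willing to supply a modest number of labels. It also holds two or three labels from each of a great many other people. Perhaps one person in a hundred has tastes close to the customer's. Two labels cannot reveal who these people are, and no item need ever have been labeled twice. Can such data be of any use?

Crammer, Kearns and Wortman (2008) showed how to use nearby sources when a matrix of disparities between the sources is given. For classification, pooling the $k$ nearest sources gives error at most the approximation error, plus twice their average disparity, plus a complexity term for the pooled sample. They identify the need for this matrix as a potential drawback of the theory, and estimate it from order $\varepsilon^{-2}\ln K$ commonly labeled points for each pair of sources. We keep their model, remove the matrix and the commonly labeled points, and ask what is lost.

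Our main result answers this question for every VC class and all sample sizes, up to logarithmic factors. One learner, which knows nothing about the disparities, recovers the first two terms of their bound to within a factor $1+\gamma$, for any chosen $\gamma>0$. It pays an explicit additional price, and we prove that every learner must pay it. For example, suppose that the target has $m$ examples, every source has two, and a fraction $\alpha$ of the sources lie within distance $r$ of the target. Up to logarithmic factors, the minimax error is then

$$\min\left\{1,\ \frac dm,\ r+\frac1\alpha\sqrt{\frac dK}+\frac1{\alpha m}\right\}.$$

In the last expression the sources bear the whole cost of the VC dimension. The learner does not try to identify the nearby sources. It merges hypotheses whose losses are nearly equal for almost all sources, and we show that few hypotheses remain, however large the class is. These results concern sample sizes; we make no claim of computational efficiency.

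Earlier methods for unknown similarities need more data per source or more structure. Konstantinov and Lampert (2019) estimate a discrepancy for each source. Mansour et al. (2021) learn mixture weights at a cost of about $\sqrt{K/m}$. Deng and Qiao (2024) treat a common input distribution with a few clusters of labeling functions, using at least order $\varepsilon^{-1}\ln K$ examples per source on average. Yang et al. (2013) learn a prior over a VC class from $d$ examples per task, and Aliakbarpour et al. (2024) use very few examples per task under a shared representation. Limits on adaptation in other multi-source models are proved by Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026).

Two lines of work are closest to ours. In semi-verified learning, a little trusted data is combined with reports from mostly adversarial raters (Steinhardt et al., 2016; Meister and Valiant, 2018). Meister and Valiant need $\alpha>2^{-n}$, whereas in our model $n=2$ works for every $\alpha$. In linear and low-rank models, two observations per source are known to reveal a common subspace (Kleinberg and Sandler, 2004; Kong et al., 2020; Cao et al., 2023). We borrow from this work the idea of multiplying observations from the same source. The trade-off between moment order and inlier fraction is familiar from list-decodable estimation (see Diakonikolas et al., 2025). Other borrowed tools are credited where they are used.

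Section 2 sets out the model. Section 3 presents the basic argument for general losses. Section 4 states the minimax rate for classification and proves the upper bound, and Section 5 proves the lower bound. Section 6 removes all logarithmic factors when sources are plentiful. Section 7 shows that the common input distribution cannot be dropped.

## 2. The Learning Model

There is an unknown distribution $P$ on an input set $\mathcal X$, a target model $f_0$, and source models $f_1,\dots,f_K$. An example from $f_j$ is a pair $z=\langle x,y\rangle$ with $x\sim P$ and $y=f_j(x)$. The learner receives $m$ examples from the target and $n$ examples $z^j_1,\dots,z^j_n$ from each source $j$, all independent. It knows a hypothesis class $\mathcal H$, which need not contain any of the $f_j$.

For a loss $\mathcal L$, let $e(f,h)=\mathrm E_{x\sim P}\,\mathcal L(h,\langle x,f(x)\rangle)$ and $\mathrm{opt}=\inf_{h\in\mathcal H}e(f_0,h)$. The *disparity* of source $j$ is $\max\{e(f_0,f_j),e(f_j,f_0)\}$, and $r_k$ is the average of the $k$ smallest disparities. For a set $J$ of sources, write $e_J(h)=\operatorname{avg}_{j\in J}e(f_j,h)$.

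For a vector $v$ indexed by a set $I$ of sources and an even integer $t\ge2$, let $\|v\|_t=(\operatorname{avg}_{j\in I}v_j^t)^{1/t}$. Jensen's inequality gives

$$\operatorname{avg}_{j\in J}|v_j|\le (|I|/|J|)^{1/t}\,\|v\|_t\qquad\text{for nonempty }J\subseteq I. \tag{1}$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We make the usual measurability assumptions.

## 3. General Theory for Unknown Disparities

In this section hypotheses take values in $[0,1]$. The loss is $\mathcal L(h,\langle x,y\rangle)=\phi(y,h(x))\in[0,1]$, where $\phi$ is 1-Lipschitz in its second argument. Following Crammer et al. (2008), we say that the $\lambda$-triangle inequality holds if $e(g_1,g_2)\le\lambda(e(g_1,g_3)+e(g_3,g_2))$ for all the models involved. Classification has $\lambda=1$, and squared loss, scaled by $1/2$, has $\lambda=2$.

**Definition 1** *A finite set $L\subseteq\mathcal H$ is an **$(\alpha,\varepsilon)$-shortlist** if for every $h\in\mathcal H$ there is an $h'\in L$ with $|e_J(h)-e_J(h')|\le\varepsilon$ for all sets $J$ of at least $\alpha K$ sources.*

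A shortlist serves every large group of sources at once, so we can use it without knowing which group is near the target. To find one, define the *profile* $\Phi(h)=(e(f_j,h))_{j=1}^K$ and the statistic

$$T(h,h')=\frac1K\sum_{j=1}^K\prod_{i=1}^t\big(\mathcal L(h,z_i^j)-\mathcal L(h',z_i^j)\big).$$

No coordinate of a profile can be estimated accurately from a few examples. Distances between profiles can be, because $\mathrm E\,T(h,h')=\|\Phi(h)-\Phi(h')\|_t^t$.

**Theorem 2** *Let $\mathcal H$ have pseudo-dimension $d\ge1$, let $2\le t\le n$ be even, let $\alpha=k/K$, and let $\varepsilon,\delta\in(0,1)$. Suppose that*

$$K\ge C\,\frac{d\ln t+\ln(1/\delta)}{\alpha^2\varepsilon^{2t}}.$$

*Let $L$ be a maximal subset of $\mathcal H$ whose distinct members satisfy $T(h,h')>2\alpha\varepsilon^t/3$. With probability at least $1-\delta$, $L$ is an $(\alpha,\varepsilon)$-shortlist and*

$$\ln|L|\le N:=C\,t\,\alpha^{-2/t}\varepsilon^{-2}\ln\frac{3}{\alpha\varepsilon}.$$

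*If the $\lambda$-triangle inequality holds and $\hat h$ minimizes empirical target loss over $L$, then with probability at least $1-2\delta$,*

$$e(f_0,\hat h)\le\lambda^2\,\mathrm{opt}+(\lambda+\lambda^2)\,r_k+\lambda\varepsilon+\sqrt{\frac{2(N+\ln(2/\delta))}{m}}.$$

The first two terms have the same coefficients as in Theorem 3 of Crammer et al. (2008), where the disparities are known. The last term does not involve $d$, even for $t=2$. The reason is that the values of $h$ on a few inputs nearly determine its whole profile, since all sources share $P$. The proof makes this precise by Maurey's sampling argument (Pisier, 1981).

**Proof:** We first show that $T$ converges uniformly. In the empirical $L_2$ metric of the $Kt$ inputs used, $\mathcal H$ has a $u$-cover of size at most $(C/u)^{Cd}$ (Haussler, 1995). Replacing $h$ and $h'$ by their representatives changes the $K$ products in $T$ by at most $2tu$ in root mean square. Symmetrization, Dudley's entropy bound and McDiarmid's inequality require only that the sources be independent. They give, with probability at least $1-\delta$,

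$$\sup_{h,h'}|T-\mathrm ET|\le C\sqrt{\frac{d\ln t+\ln(1/\delta)}K}\le\frac{\alpha\varepsilon^t}3 .$$

Assume this event. By maximality, each $h\in\mathcal H$ has an $h'\in L$ with $\|\Phi(h)-\Phi(h')\|_t^t\le\alpha\varepsilon^t$, and (1) gives the property in Definition 1. Also, the profiles of distinct members of $L$ are more than $\kappa=\varepsilon(\alpha/3)^{1/t}$ apart.

For the analysis only, draw $M=\lceil64t/\kappa^2\rceil$ fresh inputs $x_i$, and put $\hat\Phi_j(h)=\operatorname{avg}_i\phi(f_j(x_i),h(x_i))$. Integrating Hoeffding's inequality gives $\mathrm E\|\hat\Phi(h)-\Phi(h)\|_t^t\le(t/M)^{t/2}$. By Markov's inequality, each $h$ satisfies $\|\hat\Phi(h)-\Phi(h)\|_t\le\kappa/4$ with probability at least $3/4$. So for any finite $L'\subseteq L$, some choice of the inputs makes this hold for at least half of $L'$.

Divide $[0,1]$ into $\lceil2/\kappa\rceil$ equal intervals. If two members of this half had values in the same interval at every $x_i$, their profiles would be within $\kappa/4+\kappa/2+\kappa/4=\kappa$, which is impossible. Hence $|L'|\le2\lceil2/\kappa\rceil^M$, and the size bound follows.

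Finally, let $J$ be the $k$ nearest sources. For $h\in\mathcal H$ and its representative $h'\in L$,

$$e(f_0,h')\le\lambda r_k+\lambda\big(e_J(h)+\varepsilon\big)\le\lambda r_k+\lambda\varepsilon+\lambda^2\big(r_k+e(f_0,h)\big).$$

Hoeffding's inequality and a union bound over $L$ complete the proof. ■

## 4. Application to Binary Classification

From now on, labels are $\pm1$, $e(f,h)=\Pr_{x\sim P}[f(x)\ne h(x)]$, and $\mathcal H$ is any class of VC dimension $d\ge2$. We refine the preceding argument to obtain the optimal rate.

### 4.1 The Minimax Rate

Let $1\le k\le K/4$ and $\alpha=k/K$. Call $(P,f_0,\dots,f_K)$ *admissible* if every $f_j$ lies in $\mathcal H$ and at least $k$ sources have disparity at most $r$. Define

$$R=\inf_{\text{learners}}\ \sup_{\text{admissible instances}}\ \mathrm E\,e(f_0,\hat h).$$

Learners may be randomized and may output any classifier. Put

$$S=\min\{\lfloor n/2\rfloor,\lceil\log_2(1/\alpha)\rceil\},\qquad D_0=d,\qquad D_s=\min\{d,\ s\alpha^{-1/s}\}\quad(s\ge1),$$

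$$\eta_s=\frac1n\min\left\{1,\left(\frac{D_s}{\alpha^2K}\right)^{\frac1{2s+2}}\right\}\quad(0\le s<S),\qquad\eta_S=1,$$

and define the *price of adaptation*

$$\Psi_k=\max_{0\le s\le S}\ \min\left\{\frac{D_s}m,\ \eta_s\right\}.$$

**Theorem 3** *Let $\rho=\min\{1,\ d/m,\ r+d/(kn)+\Psi_k\}$. For every $\mathcal H$ of VC dimension $d\ge2$, all $n,m\ge1$, all $1\le k\le K/4$ and all $r\ge0$,*

$$c\,\rho\ \le\ R\ \le\ C\,\rho\,\ln^8(3m/\alpha).$$

The terms $r+d/(kn)$ are unavoidable even if the nearby sources are named. The term $\Psi_k$ describes a staircase. Moments of order $2s$ reduce the dimension that the target must pay for to $D_s$. The next step, from $D_s$ to $D_{s+1}$, is available only at error levels above $\eta_s$. Each step needs two more examples per source, so a third example improves the rate over two by at most logarithmic factors.

For $d\ge1/\alpha$, the first cases are as follows, up to constants and before taking the minimum with $1$ and $d/m$.

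| Examples per source | Rate |
|---|---|
| $1$ | $d/m$ |
| $2$ or $3$ | $r+\sqrt{d/(\alpha^2K)}+1/(\alpha m)$ |
| $4$ or $5$ | $r+\sqrt{d/(\alpha^2K)}+\min\{1/(\alpha m),(\alpha^3K)^{-1/4}\}+1/(\sqrt\alpha\,m)$ |

We have not optimized the power of the logarithm. The upper bound is the case $\gamma=1$, $\mathrm{opt}=0$ of the next theorem, whose learner knows neither $k$ nor $r$.

**Theorem 4** *For each $\gamma\in(0,1]$ there is a learner, given only $\mathcal H$, $\gamma$ and the samples, with the following property. For every $P$, all classifiers $f_0,\dots,f_K$, and every $1\le k\le K/4$,*

$$\mathrm E\,e(f_0,\hat h)\le(1+\gamma)(\mathrm{opt}+2r_k)+C\left(\frac{\ln(3mK/k)}\gamma\right)^8\left(\frac d{kn}+\Psi_k\right).$$

*The same learner satisfies $\mathrm E\,e(f_0,\hat h)\le(1+\gamma)\,\mathrm{opt}+Cd\ln^2(3m)/(\gamma m)$.*

### 4.2 Comparing Two Hypotheses

We use two standard consequences of the VC relative deviation inequalities (Boucheron et al., 2005, Section 5.1) and the packing bound of Haussler (1995).

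**Lemma 5** *Let $\varepsilon,\delta,\gamma\in(0,1]$.*

*(a) Draw $N\ge C(d\ln(3/\varepsilon)+\ln(1/\delta))/\varepsilon$ inputs. Let $L_0$ be an **empirical $\varepsilon$-net**, that is, a maximal subset of $\mathcal H$ whose distinct members disagree on more than $\varepsilon N$ of these inputs. With probability at least $1-\delta$, every $h\in\mathcal H$ is within distance $2\varepsilon$ of $L_0$, distinct members of $L_0$ are at least $\varepsilon/2$ apart, and $\ln|L_0|\le Cd\ln(3/\varepsilon)$.*

*(b) Empirical error minimization on $N$ target examples, over a class $\mathcal G$ of VC dimension at most $v$, where $v\ge1$, has expected error at most $(1+\gamma)\inf_{h\in\mathcal G}e(f_0,h)+Cv\ln(3N)/(\gamma N)$.*

When $e(h,h')>0$, define the *preference* of source $j$ by

$$b_j(h,h')=\frac{e(f_j,h')-e(f_j,h)}{e(h,h')}=\mathrm E\big[f_j(x)h(x)\ \big|\ h(x)\ne h'(x)\big].$$

Since $e(h,h')\le e_J(h)+e_J(h')$, for $0\le g\le1/2$ we have

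$$|\operatorname{avg}_{j\in J}b_j(h,h')|\le g\quad\Longrightarrow\quad e_J(h')\le\frac{1+g}{1-g}\,e_J(h)\le\exp(3g)\,e_J(h). \tag{2}$$

So if preferences between two hypotheses are weak, either can replace the other. We detect strong preferences with the following test.

**Lemma 6** *Let $Z_1,\dots,Z_N\in\{-1,0,1\}$ be independent, with $A=\sum_i\mathrm E|Z_i|>0$ and $B=\sum_i\mathrm EZ_i/A$. Say that they **pass at level** $\tau\in(0,1]$ if $\sum_iZ_i>\tau\sum_i|Z_i|$. Except with probability $\exp(-A\tau^2/40)$, the test is correct in the following sense: passing implies $B>\tau/2$, and not passing implies $B<3\tau/2$.*

**Proof:** The sum $\sum_i(Z_i-\tau|Z_i|)$ has mean $A(B-\tau)$ and variance at most $4A$, and each term is within $4$ of its mean. For a given $B$, at most one of the two implications can fail. Its failure requires a one-sided deviation of at least $A\tau/2$, and Bernstein's inequality gives the bound. ■

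The next lemma replaces the counting argument of Theorem 2. It is proved in Appendix A.

**Lemma 7** *Let $t\ge2$ be even, let $\kappa,\varepsilon\in(0,1]$, and take norms over any fixed set of sources. Let $L$ be a finite set of classifiers whose distinct members satisfy $e(h,h')\ge\varepsilon/2$ and $\|b(h,h')\|_t\ge\kappa$. Then*

$$\ln|L|\le C\,t\,\kappa^{-2}\ln^2(3/\varepsilon).$$

### 4.3 The Learner

The learner builds lists of hypotheses from the source data in two ways. The first is for small sources. It uses low moments to shorten the list before it estimates higher ones.

**Moment pruning**, with parameters $\alpha'$, $\varepsilon$ and an integer $1\le\sigma\le n/2$.

1. Put $p=1/(2\sigma+2)$, $g=\gamma/(2\sigma)$ and $I_0=\{1,\dots,K\}$. For $s=0,\dots,\sigma$, let $G_s$ contain each member of $I_s$ independently with probability $p$, and let $I_{s+1}=I_s\setminus G_s$.
2. Let $L_0$ be an empirical $\varepsilon$-net on the inputs of the sources in $G_0$.
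3. For $s=1,\dots,\sigma$, put $t=2s$ and do the following.
   - For distinct $h,h'\in L_{s-1}$ and $j\in I_s$, let $Z_j$ be the product of $y\,h(x)$ over the first $t$ examples of source $j$ with $h(x)\ne h'(x)$. Set $Z_j=0$ if $j\notin G_s$ or if there are fewer than $t$ such examples.
   - Call the pair *separated* if the $Z_j$ pass at level $\tau_s=\alpha'g^t/6$. This relation is symmetric because $t$ is even.
   - Let $L_s$ be a maximal pairwise separated subset of $L_{s-1}$.
4. Output $L_\sigma$.

**Pooled pruning**, with parameters $\alpha'$ and $\varepsilon$, for $n\ge2$.

1. Let $L_0$ be an empirical $\varepsilon$-net on the first $\lfloor n/2\rfloor$ inputs of every source.
2. For each ordered pair of distinct $h,h'\in L_0$ and each set $J$ of $k'=\lceil\alpha'K\rceil$ sources, consider the variables $y(h(x)-h'(x))/2$ over the remaining examples of the sources in $J$. Call the pair *separated* if these pass at level $\gamma/3$ for some $J$ and one of the two orders.
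3. Output a maximal pairwise separated subset of $L_0$.

The learner runs both procedures for all $\alpha',\varepsilon\in\{1,2^{-1},\dots,2^{-m}\}$ and all permitted $\sigma\le m$. On half of the target sample, it minimizes empirical error over each resulting list, and also over $\mathcal H$. It returns the one of these $O(m^3)$ classifiers with the least error on the other half.

**Proof:** (Theorem 4) We prove the bounds with $\exp(7\gamma/2)$ in place of $1+\gamma$. Running the learner with $\gamma/8$ then gives the statement. We may assume $m\ge2$. Two applications of Lemma 5(b) give the second bound of the theorem.

For the first bound, fix $k$ and write

$$\Lambda=\ln(3m/\alpha),\qquad\ell=\Lambda/\gamma,\qquad\omega=\frac d{kn}+\Psi_k,\qquad a=\lceil\log_2(1/\alpha)\rceil\le2\Lambda.$$

The term $s=S$ shows that $\Psi_k\ge1/m$. The bound is trivial if $\Psi_k\ge1$ or $a>m$, so assume neither holds. Take $\alpha'=2^{-a}\in(\alpha/2,\alpha]$.

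Let $\sigma$ be the least $s$ with $D_s/m\le\Psi_k$. Since $\eta_S=1>\Psi_k$, we have $\sigma\le S$. By the definition of $\Psi_k$,

$$\eta_s\le\Psi_k\qquad\text{for all }s<\sigma. \tag{3}$$

If $\sigma=0$, the second bound of the theorem implies the first. So let $\sigma\ge1$.

We will show that for some $\varepsilon\le C\ell^8\omega$, except with probability $C/m$, one of the lists $L$ satisfies

$$\ln|L|\le C\ell^4D_\sigma,\qquad\min_{h\in L}e(f_0,h)\le\exp(3\gamma/2)\,(\mathrm{opt}+2r'+2\varepsilon), \tag{4}$$

where $r'\ge0$ is a random variable with $\mathrm Er'\le r_k$. This suffices. The lists are independent of the target sample, $L$ has VC dimension at most $\log_2|L|$, and $D_\sigma/m\le\Psi_k$, so two applications of Lemma 5(b) give the theorem.

Let $\varepsilon_1$ be the power of two in $[C_2\ell^6\omega,\,2C_2\ell^6\omega)$, where $C_2$ is a large constant. There are two cases.

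*Case 1: $n\varepsilon_1\le1$.* Consider moment pruning with $\varepsilon=\varepsilon_1$. Here $\varepsilon\ge1/m$, $p\ge1/(8\ell)$, $g\ge1/(4\ell)$, and $t\le4\ell$ at every stage. By (3), for $1\le s\le\sigma$,

$$C_2\ell^6\,n\eta_{s-1}\le n\varepsilon\le1,\qquad\text{and hence}\qquad\alpha^2K\,(n\eta_{s-1})^{2s}=D_{s-1}. \tag{5}$$

Taking $s=1$ shows that $k\ge\alpha^2K\ge C_2^2\ell^{12}$.

Let $J$ be the $k$ nearest sources, and let $J'=J\cap I_{\sigma+1}$ consist of those that the procedure never uses. Each source is unused with probability at least $1/2$. By Chernoff bounds, except with probability $3/m$,

$$|J'|\ge k/4,\qquad|I_{\sigma+1}|\ge K/4,\qquad|G_0|\ge pK/2 .$$

The last inequality gives $n|G_0|\ge C_2\ell^5d/(16\varepsilon)$, so Lemma 5(a) applies to $L_0$ with $\delta=1/m$.

We show by induction that the tests at each stage are correct and that $\ln|L_s|\le C_1\ell^4D_s$, with $C_1$ independent of $C_2$. Each stage will add at most $1/(\sigma m)$ to the failure probability. Lemma 5(a) gives the size bound for $s=0$.

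At stage $s\ge1$, condition on $G_0,\dots,G_{s-1}$ and their samples. This fixes $I_s$ and $L_{s-1}$. We need only consider histories in which $|I_s|\ge K/4$ and the earlier stages succeeded. For a fixed pair $h,h'$, the $Z_j$ are independent, and

$$\mathrm E|Z_j|=\pi,\qquad\mathrm EZ_j=\pi\,b_j(h,h')^t,\qquad\text{where }\ \pi=p\Pr[\mathrm{Bin}(n,e(h,h'))\ge t].$$

The value $\pi$ is the same for every source, because the sources share $P$. In Lemma 6 we therefore have $A=\pi|I_s|$ and $B=\|b(h,h')\|_t^t$, with the norm taken over $I_s$.

Since $e(h,h')\ge\varepsilon/2$ and $n\varepsilon\le1$,

$$\pi\ge p\binom nt\Big(\frac\varepsilon2\Big)^t\Big(1-\frac\varepsilon2\Big)^n\ge\frac p2\Big(\frac{n\varepsilon}{2t}\Big)^t .$$

Using (5), $g^2/(2t)\ge1/(128\ell^3)$ and $t\ge2$, we obtain

$$A\tau_s^2\ge\frac c\ell\,\alpha^2K\Big(\frac{n\varepsilon g^2}{2t}\Big)^t\ge\frac c\ell\,D_{s-1}\Big(\frac{C_2\ell^3}{128}\Big)^t\ge c\,C_2^2\,\ell^5D_{s-1}.$$

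For large $C_2$, a union bound over at most $|L_{s-1}|^2$ pairs shows that all the tests are correct, except with probability $1/(\sigma m)$.

Separated pairs then have $\|b\|_t\ge g(\alpha/24)^{1/t}$. Lemma 7 gives

$$\ln|L_s|\le Cg^{-2}\Lambda^2\,s\alpha^{-1/s}\le C\ell^4\,s\alpha^{-1/s}.$$

Together with $L_s\subseteq L_0$, this completes the induction.

A pair that is not separated at stage $s$ has $\|b\|_t^t<\alpha g^t/4$. Since $J'\subseteq I_s$ and $|J'|\ge\alpha|I_s|/4$, inequality (1) gives $|\operatorname{avg}_{j\in J'}b_j|\le g$. By maximality and (2), each stage increases the minimum of $e_{J'}$ over the list by a factor of at most $\exp(3g)$. The total factor is at most $\exp(3\gamma/2)$.

Let $r'$ be the average disparity in $J'$, or zero if $J'$ is empty. We have $\min_{L_0}e_{J'}\le\mathrm{opt}+r'+2\varepsilon$ and $e(f_0,h)\le r'+e_{J'}(h)$, which proves (4). Given its size, $J'$ is a uniformly random subset of $J$, so $\mathrm Er'\le r_k$.

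*Case 2: $n\varepsilon_1>1$.* Consider pooled pruning, with $\varepsilon$ the power of two in $[C_3\ell^2\varepsilon_1,\,2C_3\ell^2\varepsilon_1)$ for a large constant $C_3$. If $\varepsilon>1$, the theorem is trivial. Otherwise, note that $k/2\le k'\le k$ and

$$kn\varepsilon\ge C_3\ell^2\max\{d,k\}.$$

Thus Lemma 5(a) applies with $\delta=1/m$. Condition on a net for which its conclusions hold.

Each test has $A\ge kn\varepsilon/8$ and $B=\operatorname{avg}_{j\in J}b_j$. The number of tests is at most $|L_0|^2\binom K{k'}\le\exp(C(d+k)\Lambda)$. For large $C_3$, Lemma 6 shows that all are correct, except with probability $1/m$.

A separated pair has $|\operatorname{avg}_{j\in J}b_j|>\gamma/6$ for some $J$ of size $k'$. By (1) with $t=2\lceil\Lambda\rceil$, it has $\|b\|_t\ge c\gamma$. Lemma 7 gives $\ln|L|\le C\ell^3$.

A pair that is not separated has $|\operatorname{avg}_{j\in J}b_j|\le\gamma/2$ for every $J$ of size $k'$. Applying (2) to the $k'$ nearest sources proves (4), with $r'=r_{k'}\le r_k$. ■

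This proof also covers independent label noise. One lets $f_j(x)\in[-1,1]$ be the conditional mean of the label and sets $e(f,h)=\mathrm E|f-h|/2$. The triangle inequality and the formula for $b_j$ are unchanged.

## 5. Lower Bounds Using Limited Independence

To hide the target, we let each source multiply the target's labels by a random sign pattern. The pattern should often be all ones, and yet look uniform on every small set of coordinates. The largest possible atom of such a distribution was studied by Benjamini et al. (2012) and Peled et al. (2011). We also need the higher correlations to be small. Our construction combines duality with hypercontractivity, a method used by O'Donnell and Zhao (2018).

For a distribution $\nu$ on $\{\pm1\}^D$, write $\hat\nu(U)=\mathrm E_{w\sim\nu}\prod_{i\in U}w_i$. Let $\mathbf 1$ be the all-ones vector.

**Lemma 8** *Let $\alpha\le1/4$, $d\ge2$ and $0\le s\le\lceil\log_2(1/\alpha)\rceil$. There are an integer $D$ with $cD_s\le D\le d-1$ and a distribution $\nu$ on $\{\pm1\}^D$ such that:*

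*(i) $\nu(\mathbf 1)\ge2\alpha$;*

*(ii) $\hat\nu(U)=0$ whenever $1\le|U|\le2s+1$;*

*(iii) $\sum_{U\ne\emptyset}\hat\nu(U)^2(u/D)^{|U|}\le64\alpha^2(11u)^{2s+2}$ for all $u\in[0,1]$.*

*If $s=\lceil\log_2(1/\alpha)\rceil$, then $\nu$ is uniform.*

**Proof:** For $s=0$, take $D=d-1$. Put mass $2\alpha$ on each of $\pm\mathbf 1$ and spread the rest uniformly. Then $\hat\nu(U)$ is $4\alpha$ for nonempty $U$ of even size and $0$ for $U$ of odd size. The sum in (iii) is at most $16\alpha^2\sum_{i\ge2}u^i/i!\le16\alpha^2u^2$.

For $s\ge1$, let $D'=\min\{d-1,\lfloor s\alpha^{-1/s}/88\rfloor\}$. Suppose first that $D'<2s$, as happens when $s=\lceil\log_2(1/\alpha)\rceil$. Then $D_s\le176s$. The uniform distribution has all the required properties with

$$D=\min\{d-1,\lfloor\log_2(1/(2\alpha))\rfloor\}\ge\min\{d/2,\ s/3\}.$$

Otherwise take $D=D'\ge2s$, so that $D\ge D_s/176$. Expectations, Fourier coefficients and norms in the rest of this proof refer to the uniform measure on the cube. On polynomials $q$ of degree at most $2s$, define the linear functional

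$$F(q)=2\alpha\big(q(\mathbf 1)+q(-\mathbf 1)-2\,\mathrm Eq\big)=4\alpha\sum_{U\ne\emptyset,\ |U|\text{ even}}\hat q(U).$$

Such a polynomial has at most $(\mathrm eD/2s)^{2s}$ coefficients, and satisfies $\|q\|_2\le\mathrm e^{2s}\|q\|_1$ (O'Donnell, 2014, Theorem 9.22). By Cauchy–Schwarz, $|F(q)|\le4\alpha(11D/s)^s\|q\|_1$.

The Hahn–Banach theorem now provides a function $\psi$ with $\mathrm E[\psi q]=F(q)$ for all these $q$, and with

$$\|\psi\|_\infty\le4\alpha(11D/s)^s\le1/2 .$$

The last inequality follows from the choice of $D$, and it also shows that $4\alpha\le1/2$. Since $F$ vanishes on odd polynomials, we may replace $\psi$ by its even part. Note that $\mathrm E\psi=F(1)=0$.

Let $\nu$ consist of mass $2\alpha$ at each of $\pm\mathbf 1$, together with density $1-4\alpha-\psi\ge0$ relative to the uniform measure. This is a probability distribution satisfying (i). Its odd coefficients vanish, and $\hat\nu(U)=4\alpha-\hat\psi(U)$ for nonempty $U$ of even size. This gives (ii). By Parseval's identity, the sum in (iii) is at most

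$$32\alpha^2\sum_{i\ge2s+2}\frac{u^i}{i!}+2\|\psi\|_\infty^2\Big(\frac uD\Big)^{2s+2}\le32\alpha^2(1+11^{2s})\,u^{2s+2}.$$

This proves (iii). ■

**Proof:** (Theorem 3, lower bound) For $D\le d-1$, let $\mathcal H$ shatter $x_0,\dots,x_D$. Let $P$ give mass $1-\varepsilon$ to $x_0$ and $\varepsilon/D$ to each of the other points. For $\theta\in\{\pm1\}^D$, choose $h_\theta\in\mathcal H$ with $h_\theta(x_0)=1$ and $h_\theta(x_i)=\theta_i$. The target is $f_0=h_\theta$ with $\theta$ uniform.

Suppose that a learner mislabels an expected fraction $\bar p$ of $x_1,\dots,x_D$. The bits of $\theta$ are independent, so data processing and Pinsker's inequality bound the mutual information from below:

$$I(\theta;\text{data})\ge2D(1/2-\bar p)^2 .$$

If this information is at most $D/50$, then $\bar p\ge2/5$. If, in addition, the random instance is admissible with probability at least $2/3$, then

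$$R\ge\varepsilon(2/5-1/3)=\varepsilon/15. \tag{6}$$

In each construction below, the $K+1$ samples are independent given $\theta$. The total information is therefore at most the sum of their separate contributions. The target contributes at most $m\varepsilon$. Let $c_0$ be a small constant.

*The disparity term.* Take $D=d-1$ and $\varepsilon=c_0\min\{1,d/m,r\}$, and let every source be $h_{\mathbf 1}$. The instance is admissible and the sources carry no information, so (6) applies.

*The pooling term.* Take $D=d-1$ and $\varepsilon=c_0\min\{1,d/m,d/(kn)\}$. Let the first $k$ sources be $h_\theta$ and the rest $h_{\mathbf 1}$. The information is at most $(m+kn)\varepsilon\le D/50$, so (6) applies.

*The price of adaptation.* Fix $s\le S$, take $D$ and $\nu$ from Lemma 8, and put $\varepsilon=c_0\min\{D_s/m,\eta_s\}$. Let $f_j=h_{\theta w^j}$, where the $w^j\sim\nu$ are independent and the product is coordinatewise.

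The number of sources equal to $f_0$ stochastically dominates $\mathrm{Bin}(K,2\alpha)$. By Cantelli's inequality, it is less than $k$ with probability at most $2k/(2k+(k+1)^2)\le1/3$.

Condition on the inputs of one source, and let $V\subseteq\{1,\dots,D\}$ index the points that appear. The source's labels reveal exactly $(\theta_iw_i)_{i\in V}$. Given $\theta$, the relative entropy of this vector from the uniform distribution is at most its $\chi^2$ divergence, which equals $\sum_{\emptyset\ne U\subseteq V}\hat\nu(U)^2$. A union bound gives $\Pr[U\subseteq V]\le(n\varepsilon/D)^{|U|}$.

If $s<S$, then $n\varepsilon\le1$. By (iii), the sources together contribute at most

$$64\alpha^2K(11n\varepsilon)^{2s+2}\le64(11c_0)^2D_s .$$

If $s=S$, then either $|V|\le n\le2s+1$ or $\nu$ is uniform, and the sources contribute nothing. In both cases the total information is at most $D/50$ for small $c_0$, and (6) applies.

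Maximizing over $s$ gives $R\ge c\Psi_k$. The three lower bounds together give $R\ge c\rho$. ■

The last construction works even when $P$ is known and the nearby sources are exact copies of the target.

## 6. Sharp Bounds for Many Sources

When sources are plentiful, the value of $n$ examples per source can be determined up to universal constants.

**Theorem 9** *For all $d\ge2$ and $n,m\ge1$ there is a $k_0$ such that, for every $\mathcal H$ of VC dimension $d$, all $k_0\le k\le K/4$ and all $r\ge0$,*

$$c\min\left\{1,\ \frac dm,\ r+\frac{D_S}m\right\}\le R\le C\min\left\{1,\ \frac dm,\ r+\frac{D_S}m\right\}.$$

For large $d$ and small $\alpha$, the effective dimensions for $n=1,2,3,4,5,6,\dots$ are therefore of order

$$d,\quad\alpha^{-1},\quad\alpha^{-1},\quad\alpha^{-1/2},\quad\alpha^{-1/2},\quad\alpha^{-1/3},\quad\dots$$

and the sequence levels off at $\ln(1/\alpha)$.

The proof treats the sources as experts and runs the $p$-norm perceptron (Grove et al., 2001; Gentile, 2003). We never see an expert's prediction on a target input. For an even integer exponent, however, the algorithm needs only moments of these predictions, and the moments can be estimated.

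**Proof:** The lower bound follows from Theorem 3, because $\Psi_k\ge\min\{1,D_S/m\}$. The one-inclusion algorithm has expected error at most $d/(m+1)$ using the target sample alone (Haussler et al., 1994). It remains to achieve error $C(r+S\alpha^{-1/S}/m)$ when $S\ge1$. Put $t=2S$.

By Lemma 5(a), a number $k_1=k_1(d,m)$ of sources suffices to find, with probability at least $1-1/m$, a $(1/m)$-cover $L_0$ of $\mathcal H$ whose size is bounded in terms of $d$ and $m$. Condition on such a cover. Let $I$ be the remaining sources, and let $J\subseteq I$ be those with disparity at most $r$. If $k_0\ge2k_1$, then $|J|\ge\alpha|I|/2$.

Partition $\mathcal X$ into at most $N=2^{|L_0|}$ cells on which all members of $L_0$ are constant. Let $\varphi_j(x)$ be the mean of $f_j$ on the cell of $x$, and write $\varphi(x)=(\varphi_j(x))_{j\in I}$. Choose $h\in L_0$ within $1/m$ of $f_0$. Since $\mathrm E[h\varphi_j]=\mathrm E[hf_j]$,

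$$\mathrm E[1-f_0\varphi_j]\le2r+4/m\qquad\text{for }j\in J. \tag{7}$$

Call a cell *heavy* if its mass is at least $1/(Nm^2)$. With probability at least $1-1/m$, all the target inputs lie in heavy cells.

For any cells $E_1,\dots,E_t$, with repetitions allowed, consider the sources in $I$ whose first $t$ inputs fall in these cells in order. Estimate the moment $\operatorname{avg}_{j\in I}\prod_i\varphi_j(E_i)$ by the average of $y_1\cdots y_t$ over these sources, or by zero if there are none. For heavy cells, every source qualifies with the same probability, which is at least $(Nm^2)^{-t}$. Apply Hoeffding's inequality to the numerator and denominator of each estimate. If $k_0$ is large enough, then with probability at least $1-1/m$, all the estimates for heavy cells are accurate to within $m^{-t}$. Assume both of these events.

Process the target examples in order, starting from $v=0\in\mathbb R^I$. On input $x$, predict the sign of the estimate of $\operatorname{avg}_jv_j^{t-1}\varphi_j(x)$. After a mistake, add $y\varphi(x)$ to $v$. The vector $v$ is represented by the list of mistakes, and the quantity to be estimated is a signed sum of at most $m^{t-1}$ moments. On every mistake, therefore,

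$$y\operatorname{avg}_jv_j^{t-1}\varphi_j(x)\le1 .$$

The standard smoothness inequality for the $t$-norm states that, for $v\ne0$,

$$\|v+w\|_t^2\le\|v\|_t^2+2\|v\|_t^{2-t}\operatorname{avg}_j(v_j^{t-1}w_j)+(t-1)\|w\|_t^2 .$$

So a mistake increases $\|v\|_t^2$ by at most $t+1$ when $\|v\|_t\ge1$. When $\|v\|_t<1$, the triangle inequality bounds the increase by $3\le t+1$.

Let $M$ be the number of mistakes. Let $W$ be the sum of the nonnegative quantities $\operatorname{avg}_{j\in J}(1-y\varphi_j(x))$ over all target examples. By (1), the final vector $v$ satisfies

$$M-W\le\operatorname{avg}_{j\in J}v_j\le(2/\alpha)^{1/t}\sqrt{(t+1)M}.$$

It follows that $M\le2W+6S\alpha^{-1/S}$. By (7), $\mathrm EW\le2rm+4$.

Output the predictor used in a uniformly random round. Its expected error is $\mathrm EM/m$. Including the three failure events, this is at most $4r+(6S\alpha^{-1/S}+11)/m$. ■

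## 7. The Role of the Input Distribution

Our upper bounds allow the irrelevant sources to have arbitrary labeling functions, but require them to draw inputs from $P$, as in the model of Crammer et al. (2008). Without that requirement, two examples per source no longer help.

**Theorem 10** *Let $n=2$ and $\alpha\le1/12$. Suppose that $k$ sources have exactly the target's input distribution and labeling function, while the others may have their own input distributions and their own labeling functions in $\mathcal H$. Then the minimax error is at least $c\min\{1,d/m\}$, however large $K$ is.*

**Proof:** Use $P$ and $f_0=h_\theta$ from Section 5, with $D=d-1$ and $\varepsilon=c_0\min\{1,d/m\}$. Each source independently draws a uniform sign $\zeta$ and one of three types.

1. With probability $4\alpha$, it has input distribution $P$ and labeling function $h_{\zeta\theta}$.
2. With probability $8\alpha(D-1)/D$, it picks a uniformly random pair $i\ne i'$. It gives mass $\varepsilon/2$ to each of $x_i$ and $x_{i'}$, and the rest to $x_0$. It labels these three points $\zeta\theta_i$, $-\zeta\theta_{i'}$ and $1$.
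3. Otherwise, it has input distribution $P$ and labeling function $h_{\mathbf 1}$.

A source copies the target with probability at least $2\alpha$. As before, there are at least $k$ copies with probability at least $2/3$.

Fix $i\ne i'$ in $\{1,\dots,D\}$. The probability that a source has type 1 and inputs $(x_i,x_{i'})$ is $4\alpha\varepsilon^2/D^2$, and the same holds for type 2. These two types give opposite products of labels, so together they produce a uniform pair of labels. If at most one of $x_1,\dots,x_D$ appears, its label is uniform under both types. Type 3 does not involve $\theta$.

The source data are therefore independent of $\theta$, and (6) gives the result. ■

## Appendix A. Proof of Lemma 7

We apply the sampling argument at one distance scale at a time. Profiles and norms are taken over the given set of sources. By hypothesis, distinct members of $L$ satisfy

$$\|\Phi(h)-\Phi(h')\|_t\ge\kappa\,e(h,h'). \tag{8}$$

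Fix $u\in(0,1]$ and $h_0\in L$. Let $Q\subseteq L$ consist of classifiers that are within distance $u$ of $h_0$ and pairwise more than $u/2$ apart. For $h\in Q$, put $g_h=(h_0-h)/2$. This function takes values in $\{-1,0,1\}$, is nonzero with probability at most $u$, and satisfies $\Phi_j(h)-\Phi_j(h_0)=\mathrm E[f_jg_h]$.

Let $w=\lceil C't/\kappa^2\rceil$ for a large constant $C'$, and draw $M=\lceil w/u\rceil$ inputs $x_i\sim P$. Define

$$\Delta_j(h)=\frac1M\sum_{i=1}^Mf_j(x_i)g_h(x_i)-\mathrm E[f_jg_h].$$

The summands are bounded by $1$ in absolute value and have second moment at most $u$. Integrating Bernstein's inequality and averaging over $j$ gives

$$\big(\mathrm E\|\Delta(h)\|_t^t\big)^{1/t}\le C\left(\sqrt{\frac{tu}M}+\frac tM\right)\le\frac{\kappa u}8 .$$

By Markov's inequality, $\|\Delta(h)\|_t\le\kappa u/4$ with probability at least $3/4$. Since $Mu\le2w$, the vector $(g_h(x_i))_{i\le M}$ has at most $8w$ nonzero entries with probability at least $3/4$. Hence some choice of the inputs gives both properties for at least half of $Q$.

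Two members of this half cannot have the same vector, because their profiles would then be within $\kappa u/2$, contradicting (8). The number of possible vectors is at most

$$\sum_{i\le8w}\binom Mi2^i\le u^{-8w}(1+2u)^M\le u^{-8w}\exp(4w).$$

Thus $\ln|Q|\le Cw\ln(3/u)$.

Let $N(u)$ be the largest number of members of $L$ within distance $u$ of a single member. Taking $Q$ maximal gives

$$\ln N(u)\le Cw\ln(3/u)+\ln N(u/2).$$

We have $N(1)=|L|$, and $N(u)=1$ for $u<\varepsilon/2$. Summing over the at most $2+\log_2(1/\varepsilon)$ dyadic scales in between proves the lemma. ■
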